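# Accelerated Regularization is Optimal for Smooth Convex-Concave Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-sum game has a potential component, given by each player's own curvature, and a Hamiltonian component, given by the coupling between the players. Regularized learning strengthens the first until it dominates the second, and then moves a reference strategy to remove the bias. The costs of these two steps multiply, whereas the known lower bounds only add the costs of the two components. We prove that the multiplication is unavoidable.

For smooth strongly-convex-strongly-concave games in Euclidean geometry, with own condition numbers $\kappa_x,\kappa_y\ge 8$ and coupling condition number $\kappa_{xy}>0$, the dimension-free query complexity of reaching small relative distance $\epsilon$ from the equilibrium is

$$\Theta\Big(\big(\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy}+(\kappa_x\kappa_y)^{1/4}\sqrt{\kappa_{xy}}\big)\log\tfrac1\epsilon\Big).$$

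The lower bound for the fourth term is new, and closes the gap left by Wang & Li (2020). It holds even for randomized algorithms that observe derivatives of all orders. No quadratic or bilinearly coupled game can give this bound, and our proof uses a nonlinear gate that preserves convexity and concavity. A deterministic gradient method, built from regularization, reference resets and momentum, attains the bound with no extra logarithm when the parameters are known. We also determine the complexity of reaching small exploitability in bounded games without strong convexity.

## 1 Introduction

Two classical problems mark the ends of the theory of gradient methods for games. When the players do not interact, each minimizes a convex function, and momentum reduces the cost to the square root of the condition number (Nesterov, 2004). When the players only interact, as in a bilinear game, the gradient field rotates, and the standard remedy is extrapolation (Korpelevich, 1976). A general game mixes these *potential* and *Hamiltonian* behaviors (Balduzzi et al., 2018).

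The paper that introduced RegFTRL (Anonymous, n.d.) observes that a correction designed for one behavior can hurt the other. It proposes a remedy that does not depend on the type of the game: add a regularizer to strengthen the potential component, and periodically reset the regularizer's reference strategy. It argues that this suffices for last-iterate convergence, without approximate second-order information. The natural next question is whether the approach gives up any speed.

There is reason to suspect that it does. Suppose that each player's curvature lies in $[m,L]$, and that the coupling has size $\delta\in[m,L]$. The potential component dominates once the regularization weight is of order $\delta$. A regularized game then takes about $\sqrt{L/\delta}$ accelerated steps, and about $\delta/m$ resets are needed. The total is $\sqrt{L\delta}/m$. The known lower bound is only $\sqrt{L/m}+\delta/m$, and this smaller cost is attainable whenever the coupling is bilinear. To our knowledge, it has remained open which expression is correct for general zero-sum games.

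We make three contributions, all in the Euclidean, dimension-free oracle model.

1. We prove that the larger expression is a lower bound for smooth strongly-convex-strongly-concave games. Neither randomization nor exact second-order information helps in the worst case (Theorem 1).
2. We give a regularized gradient method that, given the five parameters of the class, matches the bound up to an absolute constant (Theorem 2).
3. We obtain the corresponding tight bound for small exploitability in convex-concave games with bounded strategy sets (Theorem 3).

For example, if $L/m=\kappa$ and $\delta/m=\sqrt\kappa$, the complexity is of order $\kappa^{3/4}$, while the previous lower bound was $\kappa^{1/2}$.

### 1.1 Related Work

Earlier work falls into two groups, according to whether the algorithm can separate the two components of the game.

In the first group it can. Ibrahim et al. (2020) and Zhang et al. (2022) used quadratic games to prove lower bounds of order $(\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy})\log(1/\epsilon)$. For bilinear coupling, this rate is attained by Kovalev et al. (2022), Thekumparampil et al. (2022) and Jin et al. (2022). The last paper also treats a nonlinear convex-concave coupling that has its own oracle. Lee et al. (2026) extend acceleration to monotone inclusions, given oracles for the parts of an operator decomposition. Azizian et al. (2020) study local acceleration through the spectrum of the Jacobian.

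In the second group, only the gradient of the whole payoff is available, and regularization is the main tool. Resetting a reference strategy is the proximal point method (Rockafellar, 1976), brought to game dynamics by Pérolat et al. (2021). Lin et al. (2020) used it to obtain a nearly optimal rate when one constant bounds all blocks of the Hessian. Kovalev & Gasnikov (2022) and Carmon et al. (2022) removed logarithmic factors in that setting. The closest work is that of Wang & Li (2020), who distinguish the blocks. After rescaling, their Proximal Best Response method has the complexity in our abstract, times logarithmic factors. They also nearly attain the additive bound for quadratic games.

Our main result shows that these two groups face different complexities, and that the bound of Wang & Li is optimal up to its logarithms. The proof uses zero-chains (Nesterov, 2004; Carmon et al., 2020) and random rotations (Woodworth & Srebro, 2016). Inserting quadratic chains to delay an algorithm is familiar from nonconvex lower bounds (Carmon et al., 2021; Li et al., 2021). The new ingredient is a gate that makes such delays compatible with a convex-concave, almost lossless interaction. Our upper bound combines known techniques, which we credit in Section 3.2.

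## 2 Preliminaries

### 2.1 Smooth Zero-Sum Games

Let $X,Y$ be nonempty closed convex subsets of Euclidean spaces, and let $Z=X\times Y$. Player 1 chooses $x\in X$ to minimize a differentiable payoff $f(x,y)$. Player 2 chooses $y\in Y$ to maximize it. We write $z=(x,y)$ and $F=(\nabla_xf,-\nabla_yf)$.

**Assumption 1** (Curvature). *Each $f(\cdot,y)$ is $m_x$-strongly convex and each $f(x,\cdot)$ is $m_y$-strongly concave, with $m_x,m_y>0$.*

**Assumption 2** (Smoothness). *For all $z,z'\in Z$,*

$$\|\nabla_xf(z)-\nabla_xf(z')\|\le L_x\|x-x'\|+L_{xy}\|y-y'\|,$$
$$\|\nabla_yf(z)-\nabla_yf(z')\|\le L_{xy}\|x-x'\|+L_y\|y-y'\|.$$

Thus $L_x,L_y$ bound the symmetric (potential) part of the Jacobian of $F$, and $L_{xy}$ bounds its antisymmetric (Hamiltonian) part. We take $L_x\ge m_x$ and $L_y\ge m_y$, and define

$$\kappa_x=\frac{L_x}{m_x},\qquad \kappa_y=\frac{L_y}{m_y},\qquad \kappa_{xy}=\frac{L_{xy}}{\sqrt{m_xm_y}},$$

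$$N=\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy}+(\kappa_x\kappa_y)^{1/4}\sqrt{\kappa_{xy}}.\tag{1}$$

Under these assumptions there is a unique Nash equilibrium $z^*$. We measure distance by $\|z\|_m^2=m_x\|x\|^2+m_y\|y\|^2$. Rescaling either player's variable preserves this distance and all three condition numbers. We may therefore arrange that $L_x=L_y$.

For bounded strategy sets, the **exploitability** is $\mathcal E(z)=\max_{y'}f(x,y')-\min_{x'}f(x',y)$.

### 2.2 Oracles and Regularization

An algorithm knows $Z$ and the parameters. It makes adaptive queries in $Z$ and outputs a point of $Z$. A **gradient oracle** returns $F(z)$. A **local oracle** is any oracle that gives the same answer for two payoffs that agree near the query point (Nemirovski & Yudin, 1983). It may, for instance, return the value and all derivatives. Algorithms and oracles are assumed measurable.

For a weight $\tau>0$ and a **reference strategy** $\mu=(\mu^x,\mu^y)$, the regularized game is

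$$f_{\tau,\mu}(x,y)=f(x,y)+\tfrac\tau2\|x-\mu^x\|^2-\tfrac\tau2\|y-\mu^y\|^2.$$

Its vector field is $F(z)+\tau(z-\mu)$.

### 2.3 Other Notations

We write $\Pi_Z$ for the projection onto $Z$, $\mathcal N_Z$ for its normal cone, and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 The Cost of Mixing Potential and Hamiltonian Components

This section states the results. All proofs are in Appendix A.

### 3.1 A Lower Bound for All Local Algorithms

**Theorem 1.** *Fix parameters with $\kappa_x,\kappa_y\ge8$ and $L_{xy}>0$, and an integer $T\ge0$. There are a dimension $d$ and a distribution over $C^\infty$ games on $\mathbb R^d\times\mathbb R^d$, satisfying Assumptions 1 and 2 and having $z^*\ne0$, with the following property. The output $\hat z$ of any randomized algorithm making $T$ queries to a local oracle satisfies*

$$\|\hat z-z^*\|_m\ \ge\ \tfrac14e^{-CT/N}\|z^*\|_m$$

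*with probability at least $0.99$.*

**Remark 1.** For $\epsilon\le1/16$, reducing the initial distance by a factor $\epsilon$ therefore takes $\Omega(N\log(1/\epsilon))$ queries. As usual in this model, the dimension depends on $T$ and the parameters, and our proof makes it very large. No bound on third derivatives is assumed.

### 3.2 Optimal Linear Convergence via Regularization

Write $\delta=L_{xy}$. Let $\mathcal F_\sigma$ be the class of games with both moduli equal to $\sigma$ and smoothness constants $L_x+\sigma$, $L_y+\sigma$, $\delta$. Regularizing with weight $\tau$ maps $\mathcal F_\sigma$ into $\mathcal F_{\sigma+\tau}$.

The method has two subroutines for such games. HALVE halves the distance to the equilibrium. CERTIFY returns a point $z$ together with a short vector $u\in F(z)+\mathcal N_Z(z)$.

**Algorithm 1** (Accelerated regularization). Rescale so that $L_x=L_y=L$. Exchange the players if necessary so that $m_x\le m_y$.

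**HALVE**, for a game in $\mathcal F_\sigma$, from $z_0$:

- If $\sigma\ge4\delta$, each player freezes the opponent at $z_0$ and takes $\lceil C\sqrt{1+L/\sigma}\rceil$ steps of Nesterov's method.
- If $\sigma<4\delta$, set $\tau=4\delta$ and $\mu=z_0$. Repeat the following $\lceil6\tau/\sigma\rceil$ times, and then return $\mu$: obtain $(z,u)$ by running CERTIFY on $f_{\tau,\mu}$ from $\mu$, and reset $\mu\leftarrow\Pi_Z(z-u/\tau)$.

**CERTIFY**, for a game in $\mathcal F_\sigma$, from $z_0$:

- Put $\sigma_s=2^s\sigma$ and $F_0=F$. Let $S\ge0$ be minimal with $\sigma_S\ge\max\{L_x,L_y\}+\delta$.
- For $s=0,\dots,S$, obtain $z_{s+1}$ from $z_s$ by seven calls to HALVE for $F_s$. If $s<S$, put $F_{s+1}=F_s+\sigma_s(\cdot-z_{s+1})$.
- With $z'=z_{S+1}$, return
$$z=\Pi_Z\Big(z'-\frac{F_S(z')}{2\sigma_S}\Big),\qquad u=F(z)+2\sigma_S(z'-z)-F_S(z').$$

**One epoch**, from $z_0=(x_0,y_0)$. Put $\sigma=m_y$, $a_k=k/(2\sigma)$, $A_k=k(k+1)/(4\sigma)$ and $v_0=x_0$. For $k=1,\dots,\lceil6\sqrt{m_y/m_x}\rceil$:

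- Set $\hat x_k=(A_{k-1}x_{k-1}+a_kv_{k-1})/A_k$.
- Run CERTIFY on $f+\frac\sigma2\|x-\hat x_k\|^2$ from $(\hat x_k,y_{k-1})$. Call the returned point $z_k=(x_k,y_k)$ and the returned vector $(e_k,-h_k)$.
- Set $g_k=e_k-\sigma(x_k-\hat x_k)$ and $v_k=\Pi_X(v_{k-1}-a_kg_k)$.

The next epoch starts from the last $z_k$.

**Theorem 2.** *Let Assumptions 1 and 2 hold on arbitrary closed convex strategy sets. Each epoch of Algorithm 1 uses $O(N)$ gradient queries and projections, and halves the distance to $z^*$ in $\|\cdot\|_m$. Hence, for $\epsilon\le1/2$, the last iterate satisfies $\|\hat z-z^*\|_m\le\epsilon\|z_0-z^*\|_m$ after $O(N\log(1/\epsilon))$ queries.*

**Remark 2.** The choice $\tau\asymp\delta$ and the use of best responses follow Wang & Li (2020). The correction $u/\tau$ in the reset is that of Solodov & Svaiter (1999). CERTIFY uses recursive regularization (Allen-Zhu, 2018; Lan et al., 2023; Chen & Luo, 2024). The epoch is an accelerated proximal scheme in the manner of Monteiro & Svaiter (2013) and Kovalev & Gasnikov (2022). The method shares RegFTRL's principle, but we do not claim that the original RegFTRL update is optimal.

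### 3.3 Games without Strong Convexity

**Theorem 3.** *Consider convex-concave games satisfying Assumption 2 with $L_x,L_y,L_{xy}>0$, on sets of diameters at most $D_x,D_y$ in arbitrary dimension. Let $0<\epsilon\le c\min\{L_xD_x^2,L_yD_y^2\}$. The worst-case number of queries needed to reach $\mathcal E(\hat z)\le\epsilon$ is*

$$\Theta\left(D_x\sqrt{\frac{L_x}\epsilon}+D_y\sqrt{\frac{L_y}\epsilon}+\Big(L_{xy}+(L_xL_y)^{1/4}\sqrt{L_{xy}}\Big)\frac{D_xD_y}{\epsilon}\right).$$

*The upper bound is deterministic and uses gradients. The lower bound holds for randomized algorithms with a local oracle and success probability at least $1/2$.*

**Remark 3.** For bilinear coupling, the players' own smoothness affects only the $\epsilon^{-1/2}$ terms. For general coupling, Theorem 3 shows that it also enters the leading $\epsilon^{-1}$ term.

## 4 The Hard Game: A Gated Hamiltonian Chain

Take equal moduli $m$ for this overview. The classical Hamiltonian instance joins pairs of scalars $(a_j,b_j)$, which we call **ports**, by the payoff $\delta\sum_j(a_jb_{j+1}-a_{j+1}b_j)$. Its equilibrium spreads over about $\delta/m$ ports, and each query reveals one more port.

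We want each port to cost $\ell\asymp\sqrt{L/\delta}$ queries. A path of $\ell$ springs gives such a delay. However, sending the Hamiltonian interaction through the springs makes the equilibrium decay by a constant factor at each port. We therefore place the springs *in parallel* with the interaction, and modify the interaction so that it exerts no force on a port that is still zero.

For $a,a',b,b'\in\mathbb R$, put $w=a-a'$ and $u=b-b'$. Define the **gate**

$$\varphi(a,a',b,b')=ab'-a'b+(w-u-a')_+^2-(u-w-b')_+^2+\nu(w,u),\tag{2}$$

$$\nu(w,u)=u^2-uw-2(w-u)_+^2+(u-w)_+^2 .$$

**Lemma 1.** *The gradient of $\varphi$ is $60$-Lipschitz, and the following hold.*

1. *The function $\varphi+3w^2$ is convex in $(a,a')$, and $\varphi-3u^2$ is concave in $(b,b')$.*
2. *If $a'=b'=0$, then $\partial_{a'}\varphi=\partial_{b'}\varphi=0$, for all real $a,b$.*
3. *If $0\le w<a'$ and $0\le u<b'$, then $\varphi=ab'-a'b+\nu(w,u)$ near that point.*

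By the first property, the springs restore convexity and concavity. By the second, an algorithm can discover the next port only by traversing the springs. By the third, a slowly decaying positive profile sees the original Hamiltonian interaction, up to terms quadratic in its small differences. The equilibrium thus still spreads over $\delta/m$ ports, each of which costs $\sqrt{L/\delta}$ queries.

## 5 Conclusion

We have determined, up to absolute constants, the dimension-free Euclidean query complexity of smooth convex-concave zero-sum games in the parameter ranges of Theorems 1–3. Regularizing until the potential component dominates, solving with acceleration, and moving the reference strategy is an optimal approach. The faster additive rates known for bilinear coupling cannot extend to the general class.

The lower bound concerns that general class and does not apply to finite normal-form or extensive-form games. Its analogues for entropic geometry, and under quantitative bounds on third derivatives, are not settled here.

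# A Technical Proofs

## A.1 The Lower Bound

### A.1.1 The Gate

*Proof of Lemma 1.* The gradient of $\langle p,\cdot\rangle_+^2$ is $2\|p\|^2$-Lipschitz. The terms of (2), followed by the four terms of $\nu$, therefore contribute at most $1+14+14+4+2+16+8\le60$.

As a function of $(a,a')$, every term is convex except $-(u-w-b')_+^2$ and $-2(w-u)_+^2$. Adding $w^2$ and $2w^2$, respectively, makes these convex. As a function of $(b,b')$, every term is concave except $(w-u-a')_+^2$, $u^2$ and $(u-w)_+^2$. Subtracting $u^2$ from each makes it concave. This proves the first property.

For the second, compute

$$\nu_w=-u-4(w-u)_+-2(u-w)_+,\qquad \nu_u=2u-w+4(w-u)_++2(u-w)_+ .\tag{3}$$

At $a'=b'=0$, write $p=(a-b)_+$ and $q=(b-a)_+$, so that $p-q=a-b$. Then

$$\partial_{a'}\varphi=-b-4p-2q-\nu_w(a,b)=0,$$
$$\partial_{b'}\varphi=a+2p+4q-\nu_u(a,b)=2(a-b)-2(p-q)=0.$$

Under the hypothesis of the third property, both $w-u-a'$ and $u-w-b'$ are negative. ∎

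### A.1.2 Chains with Slowly Decaying Equilibria

Index the coordinates of each factor of $\mathbb R^D\times\mathbb R^D$ by $0,\dots,D-1$. Let

$$V_k=\{(x,y):x_i=y_i=0\text{ for all }i\ge k\},$$

and let $P_k$ be the projection onto $V_k$. A function is a **zero-chain** if its gradient maps $V_k$ into $V_{k+1}$ for every $k$.

**Lemma 2.** *Let $\sigma_x,\sigma_y,\delta>0$ and $L\ge2\max\{\sigma_x,\sigma_y\}$. Define $N$ and $\|\cdot\|_\sigma$ using the moduli $\sigma_x,\sigma_y$ and the constants $L_x=L_y=L$, $L_{xy}=\delta$. For every $T$, there is a zero-chain game with these parameters such that $D>T$, $z^*\ne0$ and*

$$\|z^*-P_Tz^*\|_\sigma\ge\tfrac12e^{-CT/N}\|z^*\|_\sigma .$$

*Proof.* Put $q(z)=\frac{\sigma_x}2\|x\|^2-\frac{\sigma_y}2\|y\|^2$. We give three constructions.

In each, we exhibit a geometrically decaying point $z^\circ$ at which all partial derivatives vanish, except at the first and last indices. Adding a linear function of $(x_0,y_0)$ cancels the derivatives at the first index and preserves the zero-chain property. Those at the last index tend to zero as $D\to\infty$. Strong monotonicity then gives $\|z^*-z^\circ\|\to0$. It thus suffices to bound the limiting relative norm of the tail of $z^\circ$.

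**(a) The potential terms.** Take

$$f=q+\frac{L-\sigma_x}8\sum_i(x_i-x_{i+1})^2 .$$

Put $x_i^\circ=e^{-\theta i}$ and $y^\circ=0$, where $\theta>0$ solves $\cosh\theta-1=2\sigma_x/(L-\sigma_x)$. The relative tail tends to $e^{-\theta T}$, and $\theta\le\sqrt{8\sigma_x/L}$. The other player is treated symmetrically.

**(b) The Hamiltonian term.** Take

$$f=q+\frac\delta2\sum_i(x_iy_{i+1}-x_{i+1}y_i).$$

Put $(x_i^\circ,y_i^\circ)=e^{-\theta i}(\sigma_x^{-1/2},\sigma_y^{-1/2})$, where $\sinh\theta=\sqrt{\sigma_x\sigma_y}/\delta$. The relative tail again tends to $e^{-\theta T}$, and $\theta\le\sqrt{\sigma_x\sigma_y}/\delta$.

These two constructions are classical. They prove the lemma unless the fourth term $\sqrt{L\delta/(\sigma_x\sigma_y)}$ of $N$ exceeds the other three by a large constant factor. We may therefore assume that

$$15000\max\{\sigma_x,\sigma_y\}\le\delta\le L.$$

**(c) The mixed term.** Set $\beta=\delta/150$, $\ell=\lfloor\sqrt{L/\delta}\rfloor$ and $D=n\ell+1$. Then $\sigma_x,\sigma_y\le\beta/100$. The ports are $a_j=x_{j\ell}$ and $b_j=y_{j\ell}$, for $0\le j\le n$.

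In this construction we use the norm $\|x\|^2=\sum_i\omega_ix_i^2$, where $\omega_i=1$ at ports and $\omega_i=1/\ell$ elsewhere, and likewise for $y$. This is the Euclidean norm in the coordinates $\sqrt{\omega_i}x_i$, and this change of coordinates preserves every $V_k$. Define

$$S(x)=3\beta\ell\sum_i(x_i-x_{i+1})^2,$$

$$f=q+S(x)-S(y)+\frac{e_x}2\sum_ja_j^2-\frac{e_y}2\sum_jb_j^2+\beta\sum_{j<n}\varphi(a_j,a_{j+1},b_j,b_{j+1}).\tag{4}$$

The numbers $e_x\in[0,4\sigma_x]$ and $e_y\in[0,4\sigma_y]$ are chosen below.

*Curvature.* By Cauchy–Schwarz, the quadratic form $S(x)-3\beta\sum_j(a_j-a_{j+1})^2$ is nonnegative, and hence convex. Lemma 1(1) now shows that $f-q$ is convex-concave.

*Smoothness.* Each port belongs to at most two gates, so the last term of (4) has a $120\beta$-Lipschitz gradient. The coupling constant is thus at most $120\beta\le\delta$. The Hessian of $S$ has norm at most $24\beta\ell^2$ in the weighted norm. Each player's own smoothness constant is therefore at most

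$$5\max\{\sigma_x,\sigma_y\}+24\beta\ell^2+120\beta\le150\beta\ell^2\le L.$$

*Zero-chain property.* Let $z\in V_k$ and $i\ge k+1$. The quadratic terms have zero derivative at index $i$. If $i$ is a port, the incoming gate contributes zero by Lemma 1(2). The outgoing gate, if there is one, has all four arguments equal to zero and also contributes zero.

*The decaying point.* Let

$$\xi=\sigma_x^{-1/2},\qquad \zeta=\sigma_y^{-1/2},\qquad \sinh\theta=2\sqrt{\sigma_x\sigma_y}/\beta .$$

Then $0<\theta\le0.02$. Set $(a_j,b_j)=e^{-\theta j}(\xi,\zeta)$. Between consecutive ports, choose the coordinates of $x^\circ$ to minimize

$$3\beta\ell\sum(x_i-x_{i+1})^2+\frac{\sigma_x}{2\ell}\sum_{\text{interior }i}x_i^2,\tag{5}$$

and choose $y^\circ$ in the same way using $\sigma_y$. All derivatives at non-port indices then vanish. Clipping to $[0,a_j]$ does not increase (5), so the coordinates of $x^\circ$ between ports $j$ and $j+1$ lie in $[0,a_j]$. The same holds for $y^\circ$ and $b_j$.

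The minimum of (5) is a quadratic form in the endpoint values $a,a'$, symmetric under their exchange. It can therefore be written as

$$k_x(a-a')^2+s_x\Big(\frac{a+a'}2\Big)^2.$$

Testing constant and linear profiles gives $0\le s_x\le\sigma_x/2$ and $0\le k_x\le3\beta+\sigma_x/8$. Define $k_y,s_y$ similarly.

Put $h=2(\cosh\theta-1)=(e^\theta-1)(1-e^{-\theta})$. At a port $0<j<n$, the two adjacent paths contribute

$$\big(-2k_xh+s_x(1+\cosh\theta)\big)a_j$$

to $\partial f/\partial a_j$.

In gate $j$ we have $(w,u)=(1-e^{-\theta})(a_j,b_j)$. Since $e^{-\theta}>1/2$, Lemma 1(3) applies. As $\nabla\nu$ is positively homogeneous, the two adjacent gates contribute

$$\beta\big(-2b_j\sinh\theta-h\,\nu_w(a_j,b_j)\big)\quad\text{to }\partial f/\partial a_j,$$
$$\beta\big(2a_j\sinh\theta-h\,\nu_u(a_j,b_j)\big)\quad\text{to }\partial f/\partial b_j.$$

Our choice of $\theta$ gives $2\beta\zeta\sinh\theta=4\sigma_x\xi$ and $2\beta\xi\sinh\theta=4\sigma_y\zeta$. Hence both derivatives vanish at all these ports if we take

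$$e_x=3\sigma_x-s_x(1+\cosh\theta)+2k_xh+\beta h\,\nu_w(\xi,\zeta)/\xi,$$
$$e_y=3\sigma_y-s_y(1+\cosh\theta)+2k_yh-\beta h\,\nu_u(\xi,\zeta)/\zeta .$$

We check that these values are admissible. Since $h\le\sinh^2\theta=4\sigma_x\sigma_y/\beta^2$,

$$\beta h\le0.04\sigma_x,\qquad \beta h(1+\zeta/\xi)\le\frac{4\sigma_x(\sigma_y+\sqrt{\sigma_x\sigma_y})}{\beta}\le0.08\sigma_x .$$

By (3), both partial derivatives of $\nu$ at $(\xi,\zeta)$ have absolute value at most $6(\xi+\zeta)$. The last three terms of $e_x$ thus have absolute values at most $1.01\sigma_x$, $0.28\sigma_x$ and $0.48\sigma_x$, and the first of them is nonpositive. So $e_x\in[0,4\sigma_x]$. Symmetrically, $e_y\in[0,4\sigma_y]$.

*The tail.* Port $j$ contributes $2e^{-2\theta j}$ to $\|z^\circ\|_\sigma^2$. The coordinates between ports $j$ and $j+1$ contribute at most the same amount. Every port $j\ge\lceil T/\ell\rceil$ belongs to the tail. The limiting relative tail is therefore at least

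$$2^{-1/2}e^{-\theta\lceil T/\ell\rceil}\ge0.69\,e^{-\theta T/\ell}.$$

Finally, $\theta/\ell\le600\sqrt{\sigma_x\sigma_y/(L\delta)}\le C/N$. ∎

### A.1.3 Randomized Algorithms and Local Oracles

We next modify a zero-chain so that, near $V_k$, it does not depend on the later coordinates at all. This changes its curvature by an arbitrarily small amount.

We use the standard logarithmic cutoff. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. Let $r(z)$ be the distance to a linear subspace. For $0<\alpha\le1$ and $R>0$, put $\chi(z)=\psi(\alpha\log(r(z)/R))$, with $\chi=1$ on the subspace. This function is smooth, equals $1$ for $r\le Re^{-1/\alpha}$, and vanishes for $r\ge R$. In every dimension,

$$\|\nabla\chi\|\le C\alpha/r,\qquad\|\nabla^2\chi\|\le C\alpha/r^2.\tag{6}$$

With the parameters of Lemma 2, call a function $g$ with Lipschitz gradient **$\eta$-admissible** if, almost everywhere,

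$$-\eta I\preceq\nabla^2_{xx}g\preceq(L-\sigma_x+\eta)I,\qquad -\eta I\preceq-\nabla^2_{yy}g\preceq(L-\sigma_y+\eta)I,$$

and $\|\nabla^2_{xy}g\|\le\delta+\eta$. These conditions define a convex set of matrices that contains zero. They are equivalent to the corresponding inequalities on differences of gradients, so composition with any $P_k$ preserves them.

**Lemma 3.** *Let $g$ be a $0$-admissible zero-chain, and let $\eta>0$. There are $t>0$ and an $\eta$-admissible $C^\infty$ function $\tilde g$ such that $\|\nabla\tilde g-\nabla g\|\le\eta$ everywhere and*

$$\tilde g(z)=\tilde g(P_{k+1}z)\quad\text{whenever }0\le k<D\text{ and }\operatorname{dist}(z,V_k)<t.\tag{7}$$

*Proof.* Start with $G_0=g$. For $k=0,\dots,D-1$, let $\chi_k$ be a cutoff for $r=\operatorname{dist}(\cdot,V_k)$, and put

$$\Delta_k=G_k\circ P_{k+1}-G_k,\qquad G_{k+1}=G_k+\chi_k\Delta_k .$$

We maintain the property that $\nabla G_k(V_l)\subseteq V_{l+1}$ for all $l\ge k$. It passes to $G_{k+1}$ because, for $l\ge k+1$ and $z\in V_l$, both $\nabla\chi_k(z)$ and $\nabla(G_k\circ P_{k+1})(z)$ lie in $V_l$.

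This property shows that $\Delta_k$ and its gradient vanish on $V_k$. If $\nabla G_k$ is $\Lambda$-Lipschitz, then $|\Delta_k|\le\Lambda r^2$ and $\|\nabla\Delta_k\|\le2\Lambda r$. By (6), almost everywhere,

$$\nabla^2G_{k+1}=(1-\chi_k)\nabla^2G_k+\chi_k\nabla^2(G_k\circ P_{k+1})+E,\qquad\|E\|\le C\alpha\Lambda .$$

Also $\|\nabla G_{k+1}-\nabla G_k\|\le C\Lambda R$. Choose $\alpha$ and $R$ so that both errors are at most $\eta/(2D)$.

Where $\chi_k=1$, we have $G_{k+1}=G_{k+1}\circ P_{k+1}$. The identities obtained at earlier levels survive. Indeed, suppose that $G_k=G_k\circ P_{j+1}$ on a tube $\{\operatorname{dist}(\cdot,V_j)<t_j\}$ with $j<k$. Both $P_{j+1}$ and $P_{k+1}$ preserve this tube. Hence $\Delta_k=0$ on it, and the function is unchanged there.

Thus $G_D$ satisfies (7) for some $t>0$. Convolve it with a smooth probability density supported in a sufficiently small ball. This preserves admissibility, preserves (7) with $t/2$ in place of $t$, and changes the gradient by at most $\eta/2$. ∎

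*Proof of Theorem 1.* Rescale so that $L_x=L_y$. Apply Lemma 2 with

$$\sigma_x=2m_x,\qquad\sigma_y=2m_y,\qquad L=L_x/2,\qquad\delta=L_{xy}/2 .$$

Its hypothesis follows from $\kappa_x,\kappa_y\ge8$. These choices change $N$ by at most a constant factor, and $\|\cdot\|_\sigma=\sqrt2\|\cdot\|_m$.

Write the resulting game as $q+g$, and apply Lemma 3 to $g$. By strong monotonicity, the equilibrium $\tilde z$ of $q+\tilde g$ tends to that of $q+g$ as $\eta\to0$. Fix $\eta$ so small that $2\eta\le\min\{m_x,m_y,\delta\}$, $\tilde z\ne0$ and

$$\|\tilde z-P_T\tilde z\|_m\ge\tfrac13e^{-CT/N}\|\tilde z\|_m .\tag{8}$$

Let $U=\operatorname{diag}(U_x,U_y)$, where $U_x,U_y$ are independent uniformly random $d\times D$ matrices with orthonormal columns. With $q$ given by the same formula in dimension $d$, define

$$f_U(z)=q(z)+\chi(z)\,\tilde g(U^\top z),$$

where $\chi$ is a cutoff for $r=\|z\|$.

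For $\|z\|\ge1$, the function $\tilde g(U^\top z)$ and its gradient are bounded by $\Lambda\|z\|^2$ and $\Lambda\|z\|$, with $\Lambda$ independent of $d$ and $U$. Choose $\alpha$ small, and then $R$ large enough that $Re^{-1/\alpha}>\max\{1,\|\tilde z\|\}$. By (6), $f_U-q$ is then $2\eta$-admissible. So $f_U$ satisfies Assumptions 1 and 2, and its equilibrium is $z^*=U\tilde z$. We also take $R$ large enough that $\|z\|>R$ implies $\|z-z^*\|_m\ge\|z^*\|_m$. None of these choices depends on $d$.

Fix the algorithm's random bits. Consider an auxiliary run in which query number $s$ is answered using

$$f^{(s)}(z)=q(z)+\chi(z)\,\tilde g(P_sU^\top z).$$

Let $z_1,\dots,z_T$ be its queries and $z_{T+1}$ its output. The point $z_s$ depends only on the first $s-1$ columns of $U_x$ and $U_y$. Given those columns, each remaining column is uniform on the unit sphere of their orthogonal complement. Consequently,

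$$\mathbb E\Big[\mathbf 1_{\|z_s\|\le R}\operatorname{dist}(U^\top z_s,V_{s-1})^2\Big]\le\frac{DR^2}{d-D}.$$

Fix $0<t'\le t$. By Markov's inequality and a union bound, for sufficiently large $d$ the following event has probability at least $0.99$: for every $s\le T+1$, either $\|z_s\|>R$ or $\operatorname{dist}(U^\top z_s,V_{s-1})<t'$. The required $d$ does not depend on the algorithm.

On this event, $f^{(s)}$ and $f_U$ agree near $z_s$ for every $s\le T$. In the first case both equal $q$, and in the second case (7) applies. By locality and induction, the real run coincides with the auxiliary run.

If the output has norm greater than $R$, the claimed bound holds. Otherwise,

$$\|z_{T+1}-z^*\|_m\ge\|U^\top z_{T+1}-\tilde z\|_m\ge\|\tilde z-P_T\tilde z\|_m-t'\sqrt{\max\{m_x,m_y\}} .$$

For sufficiently small $t'$, inequality (8) gives the claimed bound. Averaging over the random bits completes the proof. ∎

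## A.2 The Upper Bound

For the class $\mathcal F_\sigma$, write

$$M(\sigma)=1+\sqrt{L_x/\sigma}+\sqrt{L_y/\sigma}+\frac{\delta+(L_xL_y)^{1/4}\sqrt\delta}{\sigma}.$$

**Lemma 4.** *Suppose that, for every $s\ge0$, a routine halves the distance to the equilibrium for games in $\mathcal F_{2^s\sigma}$ using $O(M(2^s\sigma))$ queries. With this routine as HALVE, CERTIFY uses $O(M(\sigma))$ queries and returns $z\in Z$ and $u\in F(z)+\mathcal N_Z(z)$ with*

$$\|u\|\le\tfrac\sigma4\|z-z_0\|.$$

*The equality $L_x=L_y$ is not needed here.*

*Proof.* The game of $F_s$ lies in $\mathcal F_{\sigma_s}$. Let $z_s^*$ be its equilibrium, and put $r=\|z_0-z_0^*\|$ and $\lambda=2^{-7}$.

The vector $\sigma_s(z_{s+1}-z_{s+1}^*)$ belongs to $(F_s+\mathcal N_Z)(z^*_{s+1})$. Monotonicity gives $\langle z_{s+1}-z_{s+1}^*,z_{s+1}^*-z_s^*\rangle\ge0$, and hence $\|z_{s+1}-z_{s+1}^*\|\le\|z_{s+1}-z_s^*\|$. By induction,

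$$\|z_s-z_s^*\|\le\lambda^sr,\qquad\|z_{s+1}-z_s^*\|\le\lambda^{s+1}r,\qquad\|z_{s+1}-z_s\|\le2\lambda^sr .$$

The field $F_S$ is $2\sigma_S$-Lipschitz. The final projected step is therefore a $2$-Lipschitz map that fixes $z_S^*$. It follows that $\|z-z'\|\le3\lambda^{S+1}r$, and that $\|z-z_s\|\le4\lambda^sr$ for $1\le s\le S$.

The vector $n=2\sigma_S(z'-z)-F_S(z')$ lies in $\mathcal N_Z(z)$ and satisfies $\|F_S(z)+n\|\le12\sigma_S\lambda^{S+1}r$. Since

$$u=F_S(z)+n-\sum_{s=1}^S\sigma_{s-1}(z-z_s),$$

we obtain

$$\|u\|\le12r\sum_{s\ge1}\sigma_{s-1}\lambda^s=\tfrac6{63}\sigma r\le\tfrac1{10}\sigma r .$$

Strong monotonicity gives $\|z-z_0^*\|\le r/10$. Hence $\|z-z_0\|\ge9r/10$, which proves the bound on $u$.

For the cost, the nonconstant terms of $M(2^s\sigma)$ decrease geometrically in $s$, and $S+1=O(M(\sigma))$. ∎

**Lemma 5.** *If $L_x=L_y=L$, then for every $\sigma>0$, HALVE halves the distance to the equilibrium of a game in $\mathcal F_\sigma$ using $O(M(\sigma))$ queries.*

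*Proof.* First let $\sigma\ge4\delta$. The simultaneous best-response map $B$ is $(\delta/\sigma)$-Lipschitz and fixes $z^*$. With $r=\|z_0-z^*\|$, we have $\|B(z_0)-z^*\|\le r/4$ and $\|B(z_0)-z_0\|\le5r/4$.

We use the following result of Nesterov (2005). For a convex function with $\Lambda$-Lipschitz gradient on a closed convex set, and a minimizer $x^\star$, his method reaches value error at most $C\Lambda\|x_0-x^\star\|^2/k^2$ using $O(k)$ feasible gradient queries and projections.

By strong convexity, $O(\sqrt{1+L/\sigma})$ steps divide each player's distance to the best response by five. The resulting point is within $r/4+r/4$ of $z^*$.

Now let $\sigma<4\delta=\tau$. The calls to CERTIFY concern $\mathcal F_{\sigma+\tau}$, so they use only the first case. By Lemma 4, each costs $O(1+\sqrt{L/\delta})$ and gives $\|u\|\le\frac\tau2\|z-\mu\|$.

Put $p=u-\tau(z-\mu)\in F(z)+\mathcal N_Z(z)$. The new reference is $\mu^+=\Pi_Z(\mu-p/\tau)$. Therefore

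$$\begin{aligned}\|\mu^+-z^*\|^2&\le\|\mu-z^*\|^2-\tfrac2\tau\langle p,z-z^*\rangle+\|u/\tau\|^2-\|\mu-z\|^2\\
&\le\|\mu-z^*\|^2-\tfrac{2\sigma}\tau\|z-z^*\|^2-\tfrac34\|\mu-z\|^2\\
&\le\big(1-\tfrac\sigma{4\tau}\big)\|\mu-z^*\|^2 .\end{aligned}$$

After $\lceil6\tau/\sigma\rceil$ resets, the distance has been halved. The total cost is $O((\delta+\sqrt{L\delta})/\sigma)$. ∎

*Proof of Theorem 2.* Recall that $\sigma=m_y\ge m_x$. Each subproblem in an epoch belongs to $\mathcal F_\sigma$. Lemmas 4 and 5 give

$$\|e_k\|^2+\|h_k\|^2\le\tfrac{\sigma^2}{16}\big(\|x_k-\hat x_k\|^2+\|y_k-y_{k-1}\|^2\big),\tag{9}$$

together with $g_k\in\nabla_xf(z_k)+\mathcal N_X(x_k)$ and $h_k\in\nabla_yf(z_k)-\mathcal N_Y(y_k)$.

Define $W_k=f(z_k)-f(z^*)+\|h_k\|^2/\sigma$. Strong concavity and Young's inequality give, for every $y\in Y$,

$$f(x_k,y)-f(z^*)\le W_k-\tfrac\sigma4\|y-y_k\|^2 .\tag{10}$$

The same inequality holds for the index $*$, with $(x_*,y_*)=z^*$ and $W_*=0$. By convexity, $f(z_k)\le f(x_j,y_k)+\langle g_k,x_k-x_j\rangle$. Hence, for $j=*$ and for $j=k-1\ge1$,

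$$W_k\le W_j+\langle g_k,x_k-x_j\rangle+\|h_k\|^2/\sigma-\tfrac\sigma4\|y_k-y_j\|^2 .\tag{11}$$

Let $\Phi_k=A_kW_k+\frac12\|v_k-x^*\|^2$ and $\Phi_0=\frac12\|x_0-x^*\|^2$. Add the two instances of (11) with weights $a_k$ and $A_{k-1}$, omitting the second when $k=1$. The update of $v_k$, the definition of $\hat x_k$ and the bound $a_k^2\le A_k/\sigma$ give

$$\begin{aligned}\Phi_k-\Phi_{k-1}\le{}&A_k\Big(\langle g_k,x_k-\hat x_k\rangle+\frac{\|g_k\|^2}{2\sigma}+\frac{\|h_k\|^2}\sigma\Big)\\&-\frac\sigma4\Big(A_{k-1}\|y_k-y_{k-1}\|^2+a_k\|y_k-y^*\|^2\Big).\end{aligned}$$

The first bracket equals

$$\frac{\|e_k\|^2}{2\sigma}+\frac{\|h_k\|^2}\sigma-\frac\sigma2\|x_k-\hat x_k\|^2,$$

which is at most $\frac\sigma{16}\|y_k-y_{k-1}\|^2$ by (9). For $k\ge2$ we have $A_k\le3A_{k-1}$, so $\Phi_k\le\Phi_{k-1}$. For $k=1$,

$$\Phi_1-\Phi_0\le\tfrac1{32}\|y_1-y_0\|^2-\tfrac18\|y_1-y^*\|^2\le\tfrac1{16}\|y_0-y^*\|^2 .$$

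Thus $A_kW_k\le\frac12\|z_0-z^*\|^2$. Taking $y=y^*$ in (10), and using strong convexity in $x$, gives $W_k\ge\frac14\|z_k-z^*\|_m^2$. Consequently,

$$\|z_k-z^*\|_m^2\le\frac{8m_y}{m_xk^2}\|z_0-z^*\|_m^2,$$

so an epoch halves the distance. Its cost is

$$O\big(\sqrt{m_y/m_x}\,M(m_y)\big)=O\Big(\sqrt{\frac L{m_x}}+\frac{\delta+\sqrt{L\delta}}{\sqrt{m_xm_y}}\Big)=O(N).\qquad∎$$

## A.3 Games without Strong Convexity

*Proof of Theorem 3.* Rescale so that $D_x=D_y=1$. The smoothness constants become $L_xD_x^2$, $L_yD_y^2$ and $L_{xy}D_xD_y$, and the claimed complexity is $\Theta(M(\epsilon))$.

For the upper bound, choose $z_0\in Z$ and $\sigma=\epsilon/3$. Run CERTIFY on $f_{\sigma,z_0}\in\mathcal F_\sigma$ from $z_0$, using an epoch of Algorithm 1 as the halving routine. On $\mathcal F_{\sigma'}$, an epoch costs $O(M(\sigma'))$ by Theorem 2 and the arithmetic-geometric mean inequality. Lemma 4 therefore applies, and the total cost is $O(M(\sigma))$.

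If $(z,u)$ is the output, then $p=u-\sigma(z-z_0)$ belongs to $F(z)+\mathcal N_Z(z)$. Since $Z$ has diameter at most $\sqrt2$, we have $\|p\|\le\frac54\sigma\sqrt2$. Convexity and concavity give

$$\mathcal E(z)\le\max_{z'\in Z}\langle p,z-z'\rangle\le\tfrac52\sigma\le\epsilon .$$

For the lower bound, apply Theorem 1 with $m_x=m_y=\sigma=1000\epsilon$. The assumption on $\epsilon$ ensures that $\kappa_x,\kappa_y\ge8$. All games constructed in that proof have the same value of $\|z^*\|$. Replacing $f$ by $s^2f(\cdot/s)$ preserves the parameters, so we may take $\|z^*\|=1/2$.

Restrict both players to the ball of radius $1/2$ about the origin. This leaves the equilibrium unchanged. If $T\le cN$, then with probability at least $0.99$ the output satisfies $\|\hat z-z^*\|\ge1/(8e)$. In that case,

$$\mathcal E(\hat z)\ge f(\hat x,y^*)-f(x^*,\hat y)\ge\frac\sigma2\|\hat z-z^*\|^2\ge\frac{1000\,\epsilon}{128e^2}>\epsilon .$$

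Since $N=\Theta(M(\epsilon))$, the lower bound follows. ∎
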